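# Sharp Convergence Rates for Energy-Guided Test-Time Scaling with Off-Policy Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-Guided Test-Time Scaling with importance sampling (ETS-IS) approximates the optimal KL-regularized policy without training. At each of $I$ guidance steps it selects one of $M$ candidates, each scored by $K$ rollouts of a small proposal model. Li et al. (2026) bound its total variation error by $\widetilde{\mathcal O}(I/\sqrt M+I/\sqrt K)$. We determine the worst-case error up to universal constants. Let $B$ bound the ratio of two exponentiated rewards and let $L$ bound the likelihood ratio. Under the same hypotheses, for $I,B,L\ge2$, the error is of order $\min\{1,\,B/M+\sqrt I\,LB/(MK)\}$. If the proposal is a single autoregressive model, the factor $\sqrt I$ disappears and an explicit term, exponentially small in $MK/L$, is added. In that case accuracy $\epsilon$ takes $MK\asymp LB/\epsilon+L\log I$ rollouts per step. We also find the sharp dependence on the largest one-step energy ratio. It shows that guidance can reduce the number of candidates from order $B$ to order $\sqrt{\log B}$.

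## 1 Introduction

Reinforcement learning (RL) alignment of a language model has an explicit optimum: the reference model tilted by the exponentiated reward. Test-time methods try to sample this optimum directly. ETS (Li et al., 2026) does so block by block. It draws several continuations, estimates the expected exponentiated reward, or *energy*, of each one by rollouts, and keeps a continuation with probability proportional to its estimate. The accelerated version, ETS-IS, draws the rollouts from a cheaper model and reweights them.

Theorem 1 of Li et al. guarantees error $\epsilon$ when $M$ and $K$ are both of order $I^2/\epsilon^2$, up to logarithms. This amounts to $I^4/\epsilon^4$ rollouts per step. Their bound also worsens with more frequent guidance, while their measured accuracy improves, and they leave a finer bound open. We therefore ask: *what is the true error of ETS-IS, and what does the cheap proposal cost over many guidance steps?*

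We answer with matching upper and lower bounds for the unmodified algorithm. The table gives the comparison under the hypotheses of Li et al., with $\omega=(1-1/L)^{MK}\min\{I,\sqrt{IM}+M\log B\}$. All rates are capped at 1.

| Analysis | Proposal | Error |
|---|---|---|
| Li et al. (2026), for fixed $B,L$ | any | $\widetilde{\mathcal O}(I/\sqrt M+I/\sqrt K)$ |
| Agapiou et al. (2017), summed over steps | any | $\mathcal O(IB/M+ILB/(MK))$ |
| Theorems 1 and 2 | any | $\Theta(B/M+\sqrt I\,LB/(MK))$ |
| Theorems 1 and 2 | Markov | $\Theta(B/M+LB/(MK)+\omega)$ |

The main difficulty comes from the off-policy rollouts. Their weight is rescaled whenever the prefix grows, so its conditional law is not a martingale. The weight can also be arbitrarily close to zero. For the first problem, we show that a Markov proposal's remaining weight, divided by its largest possible value, is monotone along every trajectory. For the second, we truncate an exact integral formula for the transition at a state-dependent point.

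## 2 Related Work

**Importance Resampling.** A single resampling step has bias of order $1/M$ (Skare et al., 2003; Agapiou et al., 2017). Unbiased noisy weights can be treated as exact weights on a larger space, as in pseudo-marginal and random-weight methods (Andrieu & Roberts, 2009; Rohrbach & Jack, 2022). Together these facts give the second row of the table. Geuter et al. (2025) and Rowan & Khisti (2026) give guarantees for reward-tilted selection among draft-model candidates. Shin et al. (2026) compute the leading one-step bias and give a different selection rule whose error is exponentially small for bounded weights. Our lower bounds concern the proportional rule of ETS-IS and do not apply to such rules.

**Guided Decoding.** Per-step resampling with value estimates appears in Li et al. (2024). Rohatgi et al. (2025) analyze backtracking with approximate values, and Markovic-Voronov et al. (2026) bound the mean-square error of rollout-based lookahead weights. For sequential Monte Carlo with $M$ particles and a sufficiently accurate value oracle, Zhu & Lu (2026) obtain error $\mathcal O(I/M)$. Golowich et al. (2026) obtain $\mathcal O(I/\sqrt M)$ under weaker assumptions, and show that this algorithm can need $\Omega(\sqrt I)$ particles even with exact values. Our parameter $A$ below is their action-level coverage.

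**Proof Techniques.** Three standard ideas enter our proofs: Laplace transforms for self-normalized sums (Fuchs et al., 2001), control of the distance between path laws by sums of one-step quadratic quantities (Kabanov et al., 1986), and telescoping of conditional variances (Azar et al., 2013).

## 3 Background

**Generation Model.** Fix a query and index the guidance steps forward. The reference model $p_{\rm ref}$ is a finite Markov chain $X_0,\dots,X_I$ with kernel $P$. Here $X_0$ is the fully masked sequence and $X_I$ is the response. This covers autoregressive models (ARMs) and diffusion language models. A state includes its step index, and conditions on states refer to those reachable under $P$.

**RL Target.** For a fixed reward $r$ and regularization strength $\lambda$, the optimal policy is $p\propto p_{\rm ref}\,w$, where $w=e^{(r-\min r)/\lambda}$ (Rafailov et al., 2023). We assume $1\le w\le B$ with $B\ge2$. If $|r|\le D$, one can take $B=\max\{2,e^{2D/\lambda}\}$. Define the energy, its one-step ratio and the target kernel by

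$$
v(x)=\mathbb E[w(X_I)\mid X_i=x],\qquad u(x,y)=\frac{v(y)}{v(x)},\qquad P^*(x,y)=P(x,y)\,u(x,y).
$$

The product of the ratios telescopes, so the chain with kernel $P^*$ ends in law $p$. Let $A\in[2,B]$ satisfy $u(x,y)\le A$ whenever $P(x,y)>0$. This is no extra assumption, because $A=B$ is always valid.

**ETS-IS.** A rollout from a state $y$ draws a response $z\sim p_{\rm small}(\cdot\mid y)$ and returns $\xi=l\,w(z)$, where $l=p_{\rm ref}(z\mid y)/p_{\rm small}(z\mid y)$. At a terminal state $l=1$. As in Li et al., we assume $p_{\rm ref}(\cdot\mid y)\le L\,p_{\rm small}(\cdot\mid y)$ at every state. Hence

$$
0\le l\le L,\qquad \mathbb E[l\mid y]=1,\qquad l\le\xi\le Bl,\qquad \mathbb E[\xi\mid y]=v(y).\tag{1}
$$

From the current state $x$, the algorithm does the following.

1. Draw $Y_1,\dots,Y_M$ independently from $P(x,\cdot)$.
2. Let $W_m$ be the sum of $K$ independent rollout values from $Y_m$.
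3. Move to $Y_m$ with probability $W_m/\sum_{m'}W_{m'}$, or uniformly if all weights vanish.

Write $Q$ for its kernel and $q$ for its output law. Plain ETS is the case $L=1$.

**Markov Proposals.** In general, the laws $p_{\rm small}(\cdot\mid y)$ at different states need not be related. We call the proposal *Markov* if all rollouts follow one kernel $R$ on the guidance states and $l$ is the product of the ratios $P/R$ along the rollout, still bounded by $L$. Then (1) holds. For ARMs this product is the ratio defined above, so any fixed small ARM is a Markov proposal. When the response does not determine the trajectory, use of the trajectory ratio is part of the definition.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. Put

$$
N=MK,\qquad H=LB,\qquad \eta=\frac HN,\qquad a=\frac AM\sqrt{\min\{I,\log_AB\}},
$$

$$
\beta=\Big(1-\frac1L\Big)^{N},\qquad \omega=\beta\min\big\{I,\sqrt{IM}+M\log B\big\}.
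$$

We write $\mathbb E_x$ and $\mathbb E_x^*$ for averages over $Y\sim P(x,\cdot)$ and $Y\sim P^*(x,\cdot)$, and $\mathbb E^*$ for averages over the target chain. For a function $c_x$ of the state, let $\langle c\rangle=\sum_{i=0}^{I-1}\mathbb E^*c_{X_i}$.

## 4 Error of the Guided Transition

This section analyzes one guidance step and then adds up the errors. All proofs are in Appendix A.

### 4.1 Exact Form of the Transition

Let $\nu_y$ be the size-biased law of a rollout value, defined by $\int f\,d\nu_y=\mathbb E[\xi f(\xi)\mid y]/v(y)$. Fix a nonterminal state $x$ and set

$$
\phi_y(t)=\mathbb E[e^{-t\xi}\mid y],\qquad \psi_y(t)=\int e^{-t\xi}\,\nu_y(d\xi),\qquad \Phi(t)=\mathbb E_x[\phi_Y(t)^K].
$$

Values at $t=\infty$ are limits.

**Proposition 1.** *For $\tau\in(0,\infty]$ let*

$$
F(y)=Nv(x)\int_0^\tau\psi_y(t)\,\phi_y(t)^{K-1}\,\Phi(t)^{M-1}\,dt .
$$

*Then $Q(x,y)=P^*(x,y)F(y)+P(x,y)j(y)$, where*

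$$
0\le j(y)\le M\phi_y(\tau)^K\Phi(\tau)^{M-1},\qquad \mathbb E_xj=\Phi(\tau)^M=1-\mathbb E^*_xF .
$$

### 4.2 One-Step Error

We choose $\tau$ so that $F$ is nearly constant and $j$ has little mass. Let $d(y,y')$ be the Wasserstein-1 distance between $\nu_y$ and $\nu_{y'}$. With $u=u(x,Y)$, define

$$
\gamma_x=\mathbb E_x[(u-1)^2(u+1)],\qquad \pi_x=\mathbb P_x(u<1/2),
$$

$$
\chi_x=\operatorname{Var}^*_x\Big(\frac1{v(Y)}\Big),\qquad \kappa_x=\frac{\mathbb E^*_x[d(Y,Y')^2]}{v(x)^2},
$$

where $Y'$ is an independent copy of $Y$. Only $\kappa_x$ depends on the proposal.

**Proposition 2.** *Suppose $M\ge A$ and $N\ge H$. For each nonterminal $x$ there is a $\tau$ such that*

$$
\operatorname{Var}^*_xF\lesssim\frac{\gamma_x}{M^2}+\frac{\kappa_x}{N^2}
$$

*and at least one of the following holds:*

- *(i) $\Phi(\tau)^M\lesssim\gamma_x/M^2+\eta^2\chi_x$;*
- *(ii) $\phi_y(\tau)^N\le e\beta$ for every successor $y$ of $x$.*

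### 4.3 Error Accumulation

The next proposition shows that fluctuations in the transition add in squares, and only discarded mass adds linearly.

**Proposition 3.** *Suppose $Q(x,y)\ge P^*(x,y)f_x(y)$ with $f_x\ge0$. Let $V=\langle\operatorname{Var}^*_xf_x\rangle$ and $\Delta=\langle1-\mathbb E^*_xf_x\rangle$. Then $D_{\rm TV}(q,p)\le5(\sqrt V+\Delta)$.*

It remains to bound the sums of the four local quantities.

**Proposition 4.** *For every proposal,*

$$
\langle\gamma\rangle\lesssim M^2a^2,\qquad \langle\pi\rangle\lesssim\log B,\qquad \langle\chi\rangle\le1,\qquad \langle\kappa\rangle\le IH^2 .
$$

*For a Markov proposal, $\langle\kappa\rangle\le36H^2$.*

The last statement separates the two classes of proposals. Under a Markov proposal, the total squared movement of the law $\nu_{X_i}$, scaled by the energy, is bounded regardless of $I$.

## 5 Sharp Convergence Rate

### 5.1 Upper Bounds

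Combining the four propositions gives the main theorem.

**Theorem 1.** *Let $I,M,K\ge1$, $L\ge1$ and $2\le A\le B$. For every proposal,*

$$
D_{\rm TV}(q,p)\lesssim\frac AM\sqrt{\min\{I,\log_AB\}}+\frac{\sqrt I\,LB}{MK}.\tag{2}
$$

*For every Markov proposal,*

$$
D_{\rm TV}(q,p)\lesssim\frac AM\sqrt{\min\{I,\log_AB\}}+\frac{LB}{MK}+\Big(1-\frac1L\Big)^{MK}\min\big\{I,\sqrt{IM}+M\log B\big\}.\tag{3}
$$

With $A=B$, the first term is $B/M$, and (2) uses only the hypotheses of Theorem 1 in Li et al.

### 5.2 Matching Lower Bounds

Let $\mathrm{Err}$ be the supremum of $D_{\rm TV}(q,p)$ over all instances satisfying the assumptions with given $I,M,K,A,B,L$. Let $\mathrm{Err}_{\rm Mar}$ be the supremum over those with a Markov proposal.

**Theorem 2.** *Let $M,K\ge1$, $L\ge2$, $2\le A\le B$ and $I\ge2\lceil\log_AB\rceil$. Then*

$$
\mathrm{Err}\asymp\min\{1,\ a+\sqrt I\,\eta\},\qquad \mathrm{Err}_{\rm Mar}\asymp\min\{1,\ a+\eta+\omega\}.
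$$

*The lower bounds hold already for autoregressive reference models with a vocabulary of three tokens.*

For $A=B$, the condition on the horizon is just $I\ge2$. Each term has its own cause:

- The term $a$ comes from normalizing over finitely many candidates.
- The term $\eta$ arises because, of two candidates with equal energy, the one with noisier rollouts is selected less often.
- The term $\omega$ comes from steps at which every rollout has a tiny likelihood ratio. Normalization then amplifies differences between negligible weights.

### 5.3 Sample Budget

**Corollary 1.** *In the setting of Theorem 2, let $\epsilon$ be below a universal constant. Up to universal constant factors, the following conditions are necessary and sufficient for worst-case error at most $\epsilon$:*

$$
M\gtrsim\frac{A\sqrt{\log_AB}}{\epsilon}\qquad\text{and}\qquad MK\gtrsim\begin{cases}\sqrt I\,LB/\epsilon&\text{for general proposals,}\\[2pt] LB/\epsilon+L\log I&\text{for Markov proposals.}\end{cases}
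$$

**Remark 1.** The parameter $A$ quantifies a benefit of intermediate guidance. Let the reference model emit $m$ fair bits, with $w=B=2^m$ on the all-ones string and $w=1$ elsewhere. The target gives this string probability at least $1/2$. A single selection among $M$ complete responses therefore has error at least $1/2-M/B$. With guidance at every token we may take $A=2$, and $M\asymp\sqrt{\log B}/\epsilon$ candidates suffice when $K$ is large. By Corollary 1, the worst-case factor $B$ remains in the rollout count. Guidance thus moves this cost from the reference-model candidates to the cheaper rollouts.

## 6 Conclusion

We determined the worst-case error of ETS-IS up to universal constants, jointly in six parameters. The rollout budget per step must grow as $\sqrt I$ for general proposals and as $\log I$ for Markov proposals. As in the theorem of Li et al., the reward here is a fixed function. Majority-vote rewards computed from the rollouts themselves would need a separate analysis.

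## A Proofs

### A.1 Proof of the Transition Formula (Proposition 1)

Let $W=W_1$ and $S=\sum_{m\ge2}W_m$. Let $\vartheta=W/(W+S)$, with $\vartheta=1/M$ if $W+S=0$. By exchangeability, $Q(x,y)=MP(x,y)\,\mathbb E[\vartheta\mid Y_1=y]$. For finite $\tau$,

$$
\vartheta=\int_0^\tau We^{-t(W+S)}\,dt+\vartheta e^{-\tau(W+S)} .
$$

The variable $S$ is independent of $(Y_1,W)$, and

$$
\mathbb Ee^{-tS}=\Phi(t)^{M-1},\qquad \mathbb E[We^{-tW}\mid Y_1=y]=Kv(y)\psi_y(t)\phi_y(t)^{K-1}.
$$

This gives the decomposition with $j(y)=M\,\mathbb E[\vartheta e^{-\tau(W+S)}\mid Y_1=y]$. The bound on $j$ follows from $0\le\vartheta\le1$. The $M$ selection probabilities sum to one, so exchangeability gives $\mathbb E_xj=\mathbb Ee^{-\tau(W+S)}=\Phi(\tau)^M$. Summing the decomposition over $y$ gives $\mathbb E^*_xF=1-\mathbb E_xj$. The case $\tau=\infty$ follows by monotone limits. ∎

### A.2 Proof of the One-Step Error (Proposition 2)

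Drop the subscript $x$, and write $v=v(x)$ and $\sigma^2=\mathbb E_x(u-1)^2$. Since $\mathbb E_xu=1$, we have $\sigma^2=\mathbb E^*_x(u-1)$ and $\gamma=\sigma^2+\mathbb E_x^*(u-1)^2$. By the inequalities of Chebyshev and Jensen,

$$
\pi\le4\sigma^2,\qquad \sigma^2+\sigma^4\le\gamma.\tag{4}
$$

Also $M\ge A\ge2$, so $\Phi^{M-1}\le\Phi^{M/2}$. We first find $\tau$ that satisfies (i) or (ii) together with

$$
\int_0^\tau t^k\,\Phi(t)^{M-1}dt\lesssim(Nv)^{-k-1}\qquad(k=1,2).\tag{5}
$$

**Case 1: $\pi>1/4$.** Put $b=Kv(1+\sigma^2)+H$ and $\tau=1/b$. By (1), $\mathbb E[W^2\mid y]\le K^2v(y)^2+KHv(y)$. Hence $\mathbb EW=Kv$ and $\mathbb EW^2\le Kvb$. For $t\le\tau$,

$$
\Phi(t)\le1-Kvt+\tfrac12Kvbt^2\le e^{-Kvt/2}.
$$

This proves (5). Using $e^{-z}\le z^{-2}$, it also gives

$$
\Phi(\tau)^M\le\Big(\frac{2b}{Nv}\Big)^2\le\frac{8(1+\sigma^2)^2}{M^2}+\frac{8\eta^2}{v^2}.
$$

By (4), $\sigma^2>1/16$, so $(1+\sigma^2)^2\lesssim\gamma$. Moreover,

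$$
\chi=v^{-2}\,\mathbb E_x[(1-u)^2/u]\ge\frac{\pi}{2v^2}\ge\frac1{8v^2}.
$$

Thus (i) holds.

**Case 2: $\pi\le1/4$.** By (1) and convexity of $l\mapsto e^{-tl}$ on $[0,L]$,

$$
\phi_y(t)\le g(t):=1-\frac{1-e^{-Lt}}L .
$$

Set

$$
t_0=\frac1L\log\frac N{L-1},\qquad t_1=\inf\{t:\Phi(t)\le2\pi\},\qquad \tau=\min\{t_0,t_1\}.
$$

Both $t_0$ and $t_1$ lie in $(0,\infty]$, with $t_0=\infty$ when $L=1$. If $t_1<t_0$, then

$$
\Phi(\tau)^M=(2\pi)^M\le4\pi\,2^{-M}\lesssim\gamma/M^2,
$$

so (i) holds. Otherwise $g(\tau)=(1-1/L)(1+1/N)$, so (ii) holds.

To prove (5), let $E=\exp\big(-\frac{Kvt}{2(1+Ht)}\big)$. The inequality $1-e^{-z}\ge z/(1+z)$ gives $1-\phi_y(t)\ge tv(y)/(1+Ht)$. Thus $\phi_y(t)^K\le E$ when $u(x,y)\ge1/2$, and therefore

$$
\Phi(t)\le E+\pi(1-E).
$$

For $t<\tau$ we have $\Phi(t)>2\pi$, which forces $\pi<E$. Together with $\pi\le1/4$, this gives $\pi\le\sqrt E/2$. Since $1-E\le2(1-\sqrt E)$, we conclude that

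$$
\Phi(t)\le\sqrt E\qquad(t<\tau).
$$

If $t<\tau$ and $t\le1/H$, then $\Phi(t)^{M/2}\le e^{-Nvt/16}$. This range satisfies (5).

If $1/H<t<\tau$, we bound one factor $\Phi^{M/4}$ using $\Phi\le\sqrt E$ and the other using $\Phi\le g^K$:

$$
\Phi(t)^{M/2}\le e^{-Nv/(32H)}g(t)^{N/4}\le e^{-v/32}g(t)^{N/4}.
$$

Since $v^{k+1}e^{-v/32}\lesssim1$, it remains to show that

$$
N^{k+1}\int_0^{t_0}t^kg(t)^{N/4}dt=n^{k+1}\int_0^{Lt_0}s^kg(s/L)^{N/4}ds\lesssim1,\qquad n=N/L\ge1.
$$

For $s\le1$ we have $g^{N/4}\le e^{-ns/8}$, which gives a bounded contribution. For $1<s\le Lt_0$ we have $g\le e^{-1/(2L)}$. In this range $L-1\le Ne^{-s}$, so also $g\le2ne^{-s}$. Hence

$$
g^{N/4}\le g^{N/8}g^{1/8}\le e^{-n/16}(2n)^{1/8}e^{-s/8}.
$$

This contribution is bounded too, and (5) follows.

**The variance.** Take successors $y,y'$ with energy ratios $u,u'$, and let $d=d(y,y')$. The map $\xi\mapsto e^{-t\xi}$ is $t$-Lipschitz on $[0,\infty)$, so $|\psi_y(t)-\psi_{y'}(t)|\le td$. From $\phi_y(t)=1-v(y)\int_0^t\psi_y(s)\,ds$ we get

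$$
|\phi_y(t)-\phi_{y'}(t)|\le vt|u-u'|+Avt^2d .
$$

All these transforms lie in $[0,1]$. Therefore, by (5),

$$
\begin{aligned}
|F(y)-F(y')|&\le Nv\int_0^\tau\big(td+Kvt|u-u'|+KAvt^2d\big)\Phi(t)^{M-1}dt\\
&\lesssim\frac{|u-u'|}M+\Big(1+\frac AM\Big)\frac d{Nv}.
\end{aligned}
$$

Square this and average over independent $y,y'\sim P^*(x,\cdot)$. Since $A\le M$ and $\operatorname{Var}_x^*u\le\gamma$, the variance bound follows. ∎

### A.3 Proof of Error Accumulation (Propositions 3 and 4)

*Proof of Proposition 3.* Write $f_i=f_{X_{i-1}}(X_i)$. The distance between the output laws is at most the distance between the path laws. The latter is at most $\mathbb E^*(1-\prod_if_i)_+$. For any nonnegative numbers $f_i$,

$$
\Big(1-\prod_if_i\Big)_+\le\Big|\sum_i(f_i-1)\Big|+4\sum_i(f_i-1)^2 .
$$

Indeed, if some $f_i<1/2$, the right side exceeds 1. Otherwise use $1-\prod_i f_i\le-\sum_i\log f_i$ and the bound $\log(1+z)\ge z-z^2$ for $z\ge-1/2$.

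Let $\delta_i=1-\mathbb E^*[f_i\mid X_{i-1}]\in[0,1]$. The variables $f_i-1+\delta_i$ are martingale differences with total variance $V$. Hence

$$
\mathbb E^*\Big|\sum_i(f_i-1)\Big|\le\sqrt V+\Delta,\qquad \mathbb E^*\sum_i(f_i-1)^2\le V+\Delta.
$$

This proves the claim when $V\le1$. When $V>1$ it is trivial. ∎

*Proof of Proposition 4.* We use the following fact repeatedly. If $(Z_i)$ is a submartingale with values in $[0,c]$, then $\mathbb E(Z_i-Z_{i-1})^2\le\mathbb EZ_i^2-\mathbb EZ_{i-1}^2$. Consequently,

$$
\sum_i\mathbb E(Z_i-Z_{i-1})^2\le c^2.\tag{6}
$$

Applying this to $c-Z_i$ gives (6) for supermartingales as well.

Write $v_i=v(X_i)$ and $h(u)=u\log u-u+1\ge0$. Since $\mathbb E_xh(u)=\mathbb E_x^*\log u$,

$$
\langle\mathbb E_xh(u)\rangle=\mathbb E^*\log(v_I/v_0)\le\log B .
$$

On $[0,1/2]$ we have $h\ge h(1/2)>0$. This gives the bound on $\langle\pi\rangle$.

The ratio $(u-1)^2(u+1)/h(u)$ extends continuously to $[0,e^2]$, so it is bounded there. For $u\ge e^2$ it is at most the increasing function $2u^2/\log u$. It is thus $\lesssim A^2/\log A$ on $[0,A]$, and $\langle\gamma\rangle\lesssim A^2\log_AB$. Also $\gamma_x=\mathbb E_xu^3-\mathbb E_xu^2\le A^2$, so $\langle\gamma\rangle\le IA^2$. Together these give $\langle\gamma\rangle\lesssim M^2a^2$.

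Under $P^*$, the process $1/v_i$ is a martingale in $[0,1]$. Hence $\langle\chi\rangle\le1$ by (6). Since $d\le H$ and $v\ge1$, we have $\langle\kappa\rangle\le IH^2$.

Now let the proposal be Markov. Along the target chain define

$$
\rho_i=\frac{P(X_{i-1},X_i)}{R(X_{i-1},X_i)},\qquad \xi_i=w(X_I)\prod_{k>i}\rho_k .
$$

Multiplying the $R$-probability of a continuation of $x$ by $\xi_i/v(x)$ gives its $P^*$-probability. So $\nu_x$ is the law of $\xi_i$ under $P^*$ given $X_i=x$. Let $U(x)\in(0,H]$ be the largest point in its support, and write $U_i=U(X_i)$. Since $\xi_{i-1}=\rho_i\xi_i$,

$$
\rho_iU_i\le U_{i-1}.
$$

This inequality has two consequences.

First, $G_i=U_i/v_i$ is a $P^*$-supermartingale in $[0,H]$. Indeed, summing over the successors $y$ of $x$,

$$
\mathbb E_x^*\frac{U(Y)}{v(Y)}=\sum_y\frac{P(x,y)U(y)}{v(x)}\le\sum_y\frac{R(x,y)U(x)}{v(x)}\le\frac{U(x)}{v(x)} .
$$

Second, $\zeta_i=\xi_i/U_i\in[0,1]$ satisfies $\zeta_{i-1}\le\zeta_i$ on every path. By the Markov property, for each $s\in[0,1]$ the process $T_i(s)=\mathbb P^*(\zeta_i>s\mid X_i)$ is then a submartingale in $[0,1]$.

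On the real line, the Wasserstein-1 distance is the $L^1$ distance between distribution functions. Since $\xi_i=U_i\zeta_i$, it follows that

$$
d(X_{i-1},X_i)\le|U_i-U_{i-1}|+H\int_0^1|T_i(s)-T_{i-1}(s)|\,ds.
$$

Divide by $v_{i-1}\ge1$ and use $(U_i-U_{i-1})/v_{i-1}=G_i-G_{i-1}+U_i(1/v_{i-1}-1/v_i)$ to get

$$
\frac{d(X_{i-1},X_i)}{v_{i-1}}\le|G_i-G_{i-1}|+H\Big|\frac1{v_i}-\frac1{v_{i-1}}\Big|+H\int_0^1|T_i(s)-T_{i-1}(s)|\,ds .
$$

By (6), with Jensen's inequality for the integral, the expected squares of each of the three terms sum over $i$ to at most $H^2$. Those of the left side therefore sum to at most $9H^2$. The triangle inequality gives $\kappa_x\le4\,\mathbb E^*_x[d(x,Y)^2]/v(x)^2$. Hence $\langle\kappa\rangle\le36H^2$. ∎

### A.4 Proof of the Upper Bounds (Theorem 1)

We may assume $a\le1$ and $\eta\le1$, since otherwise both bounds are trivial. Then $M\ge A$ and $N\ge H$. At each state choose $\tau$ by Proposition 2.

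Apply Proposition 3 with $f_x=F$. By Propositions 1, 2 and 4,

$$
V\lesssim a^2+\langle\kappa\rangle/N^2,\qquad \Delta\lesssim a^2+\eta^2+I\beta .
$$

For a general proposal this gives $D_{\rm TV}(q,p)\lesssim a+\sqrt I\eta+I\beta$. In proving (2) we may assume $\sqrt I\eta\le1$. Then $I\beta\le Ie^{-N/L}\le I\eta^2\le\sqrt I\eta$, and (2) follows.

For a Markov proposal the same estimates give

$$
D_{\rm TV}(q,p)\lesssim a+\eta+I\beta.\tag{7}
$$

To obtain the other branch of the minimum in (3), keep $f_x=F$ at states where (i) holds. At the remaining states, where (ii) holds, take

$$
f_x=F+\frac ju\,\mathbf 1\{u\ge1/2\}.
$$

This is admissible because $Q=P^*(F+j/u)$. At these states Proposition 1 gives $j\le eM\beta$ and $\mathbb E_xj\le e\beta$. Hence

$$
\mathbb E_x^*\big[(j/u)^2;\,u\ge1/2\big]\le2\,\mathbb E_xj^2\le2e^2M\beta^2,
$$

$$
1-\mathbb E_x^*f_x=\mathbb E_x[j;\,u<1/2]\le eM\beta\pi_x .
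$$

Therefore $V\lesssim a^2+\eta^2+IM\beta^2$ and $\Delta\lesssim a^2+\eta^2+M\beta\log B$. Proposition 3 gives

$$
D_{\rm TV}(q,p)\lesssim a+\eta+\beta\big(\sqrt{IM}+M\log B\big).
$$

Together with (7), this proves (3). ∎

### A.5 Proof of the Lower Bounds (Theorem 2)

We use a standard estimate, proved here for completeness.

**Lemma 1.** *If $0<\theta\le1/2$, $n\theta\ge1/2$ and $\theta'\in[0,1]$, then*

$$
D_{\rm TV}\big(\mathrm{Bin}(n,\theta),\mathrm{Bin}(n,\theta')\big)\gtrsim\min\big\{1,\sqrt{n/\theta}\,|\theta-\theta'|\big\}.
$$

*Proof.* By continuity we may assume $\theta'\in(0,1)$ and $\theta'\ne\theta$. Let $S\sim\mathrm{Bin}(n,\theta)$, with variance $s^2\ge n\theta/2\ge1/4$. The likelihood ratio has the form $\Lambda=e^{\alpha(S-s_0)}$, where

$$
|\alpha|\ge|\log(\theta'/\theta)|\ge\tfrac12\min\{1,|\theta-\theta'|/\theta\}.
$$

For an independent copy $S'$, we have $\mathbb E(S-S')^2=2s^2$ and $\mathbb E(S-S')^4\le2s^2+12s^4\le20s^4$. The Paley–Zygmund inequality gives $\mathbb P(|S-S'|\ge s)\ge1/20$. Hence $\mathbb P(|S-s_0|\ge s/2)\ge1/40$. It follows that $\mathbb E|\Lambda-1|\gtrsim\min\{1,|\alpha|s\}$, which proves the lemma. ∎

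The upper bounds in Theorem 2 are Theorem 1. For the lower bounds, it suffices to treat each term separately, capped at 1. All instances emit one token from $\{0,1,\bot\}$ per step. Unspecified tokens are deterministically 0.

**The candidate term $a$.** Let $n=\lfloor\log_AB\rfloor$, so that $\frac12\log_AB\le n\le I$. The first $n$ tokens are independent Bernoulli variables with mean $\theta=1/(A+1)$. Let $w=A^k$, where $k$ is the number of ones among them, and let $p_{\rm small}=p_{\rm ref}$. This proposal is Markov, and $u\le(A+1)/2\le A$. Under the target, the $n$ bits are independent and fair.

At a step $i\le n$, a candidate with bit $b_m$ has weight proportional to $A^{b_m}Z_m$. The $Z_m$ are positive, i.i.d. and independent of the candidate bits, and their law does not depend on the prefix. So the output bits are independent.

Bit 1 is selected with probability $\mathbb Ef(\sum_mb_mZ_m/\sum_mZ_m)$, where $f(t)=At/(1+(A-1)t)$. Let $\bar b$ be the mean of the candidate bits. Since $f$ is concave, conditioning on the bits bounds this probability by $\mathbb Ef(\bar b)$.

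Put $z=1+(A-1)\bar b$, $z_0=2A/(A+1)$ and $s=\theta(1-\theta)/M$. We use the identity

$$
\frac1z=\frac1{z_0}-\frac{z-z_0}{z_0^2}+\frac{(z-z_0)^2}{z_0^2z}.\tag{8}
$$

The binomial moments give $\mathbb E(\bar b-\theta)^2=s$ and

$$
\mathbb E[(\bar b-\theta)^2z]=s\Big(z_0+\frac{(A-1)(1-2\theta)}M\Big)\le s\Big(2+\frac AM\Big).
$$

Since $f(\theta)=1/2$, identity (8) and the Cauchy–Schwarz inequality yield

$$
\frac12-\mathbb Ef(\bar b)=\frac{A(A-1)}{z_0^2}\,\mathbb E\frac{(\bar b-\theta)^2}z\ge\frac{A(A-1)s}{z_0^2(2+A/M)}=\frac{A-1}{4(2M+A)}=:\delta .
$$

The number of output ones is thus stochastically dominated by $\mathrm{Bin}(n,1/2-\delta)$. The distance from this law to $\mathrm{Bin}(n,1/2)$ is attained on a lower tail event, so the error is at least that distance. By Lemma 1 it is $\gtrsim\min\{1,\sqrt n\,\delta\}\gtrsim\min\{1,a\}$.

If $M<64$, this is already a positive constant and the theorem follows. Assume $M\ge64$ from now on.

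**The rollout terms $\eta$ and $\sqrt I\eta$.** Choose $L'\in[2,L]$ and $B'\in[2,B]$ such that $H':=L'B'=\min\{H,N/16\}$. Let $n=\lceil\log_AB\rceil\le I/2$. The first $I-n$ tokens are fair bits. The last $n$ tokens are independent Bernoulli variables with mean $B'^{-1/n}$. Let $w=B'$ if these last $n$ tokens are all ones, and $w=1$ otherwise. Then $u\le B'^{1/n}\le A$. During the first $I-n$ steps the energy is $2-1/B'\in[3/2,2]$, so these bits remain independent and fair under the target.

A *corrupted* rollout is drawn from $p_{\rm ref}$, after which its last token is replaced by $\bot$ with probability $1-1/L'$. Its likelihood ratio is $0$ if the token was replaced and $L'$ otherwise. Consider two proposals, each equal to $p_{\rm ref}$ except as stated.

- The general proposal corrupts rollouts from states at steps $1,\dots,I-n$ whose newest bit is 1.
- The Markov proposal corrupts the last token whenever the first token is 1.

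We analyze any of the first $I-n$ steps under the general proposal, or the first step under the Markov proposal. The calculation is the same and does not depend on the prefix. Couple the weights of a candidate with bit 0 and a candidate with bit 1 as

$$
W^{(0)}=\sum_{k=1}^Kw_k,\qquad W^{(1)}=\sum_{k=1}^KL'c_kw_k .
$$

Here the $w_k$ are reference rollout values, the $c_k$ are Bernoulli$(1/L')$, and all are independent. Let $S$ be the total weight of the other $M-1$ candidates. The probabilities $q_0,q_1$ of selecting bits 0 and 1 satisfy

$$
q_0-q_1=\frac M2\,\mathbb E\Big[\frac{W^{(0)}}{W^{(0)}+S}-\frac{W^{(1)}}{W^{(1)}+S}\Big].
$$

The bracket is nonnegative when $S=0$. Put $Z=W^{(1)}-W^{(0)}$ and $T=W^{(1)}+W^{(0)}$. For $S>0$, apply (8) with $z=W^{(1)}+S$ and $z_0=W^{(0)}+S$. The linear term has mean zero given $S$ and the $w_k$. Therefore

$$
q_0-q_1\ge\frac M2\cdot\frac N4\cdot\mathbb P\Big(\frac N4\le S\le3N\Big)\cdot\mathbb E\frac{Z^2}{(T+3N)^3}.
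$$

We have $\mathbb ES\in[3N/4,2N]$. Given the bits, the rollouts are independent with a common mean that does not depend on the bits. So $\operatorname{Var}S\le2NH'\le N^2/8$. By Chebyshev's inequality, the probability above is at least $1/2$.

Next, $\mathbb EZ^2=K(L'-1)\mathbb Ew_1^2\ge KH'/2$. Write $Z=\sum_kZ_k$ and $T=\sum_kT_k$ as sums over rollouts. The pairs $(Z_k,T_k)$ are independent, with $\mathbb EZ_k=0$, $T_k\le2H'$ and $\mathbb ET_k\le4$. Every term $\mathbb E[Z_kZ_{k'}T_{k''}]$ with $k\ne k'$ vanishes, so

$$
\mathbb E[Z^2T]\le(2H'+4K)\,\mathbb EZ^2\le3N\,\mathbb EZ^2.
$$

Jensen's inequality under the law tilted by $Z^2$ gives $\mathbb E[Z^2/(T+3N)^3]\ge\mathbb EZ^2/(6N)^3$. Consequently,

$$
q_0-q_1\gtrsim H'/N\gtrsim\min\{1,\eta\}.
$$

For the Markov proposal, the first bit shows that $\mathrm{Err}_{\rm Mar}\gtrsim\min\{1,\eta\}$. For the general proposal, the first $I-n\ge I/2$ output bits are i.i.d. with this bias. Lemma 1 gives $\mathrm{Err}\gtrsim\min\{1,\sqrt I\eta\}$.

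**The term $\omega$.** Let $1\le n\le I-1$. The first $n$ tokens $b=(b_1,\dots,b_n)$ are independent Bernoulli$(1/M)$ variables, and $w$ depends only on $b$. Put $k(b)=\sum_ib_i2^{n-i}$. For $\varepsilon\in(0,1)$ define

$$
c^+(b)=\varepsilon^{2^n-k(b)},\qquad c^-(b)=\varepsilon^{1+k(b)} .
$$

We build one instance for each sign. The reference model's last token is $\bot$ with probability $(1-1/L)c^\pm(b)$, and 0 otherwise. The proposal is the same ARM, except that its last token is $\bot$ with probability $1-1/L$. A rollout ending in $\bot$ has $l=c^\pm(b)$. A rollout ending in 0 has $l\le L$, and $l\to L$ as $\varepsilon\to0$. The target law $\mu$ of $b$ depends on neither the sign nor $\varepsilon$.

Let $\varepsilon\to0$, and let $q^\pm$ be the limiting laws of $b$ under the algorithm. Both are within distance $\mathrm{Err}_{\rm Mar}$ of $\mu$, provided $w$ satisfies the constraints given by $A$ and $B$.

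At a step $i\le n$, all $N$ rollouts end in $\bot$ with probability $\beta$, independently of all bits. Off this event, the limiting selection probabilities are the same for both signs. On this event, note that every completion with $b_i=1$ has larger $k(b)$ than every completion with $b_i=0$. So in the limit the $+$ instance selects bit 1 whenever it is available, and the $-$ instance selects bit 0 whenever it is available. Thus, for every prefix,

$$
q^+(b_i=1\mid b_{<i})-q^-(b_i=1\mid b_{<i})=\beta\big(1-(1-1/M)^M-M^{-M}\big)\ge\beta/2.\tag{9}
$$

We apply (9) with two rewards.

First take $n=\min\{I-1,\lfloor M\log_4B\rfloor\}$. Let $w=B$ if $b=\mathbf 0$, and $w=1$ otherwise. Then $u\le(1-1/M)^{-1}\le A$. Since $(1-1/M)^n\ge4^{-n/M}\ge1/B$, we have $\mu(\mathbf 0)\ge1/2$. By (9), $q^+(\mathbf 0)\le(1-\beta/2)^nq^-(\mathbf 0)$. Hence

$$
\mu(\mathbf 0)-\mathrm{Err}_{\rm Mar}\le(1-\beta/2)^n\big(\mu(\mathbf 0)+\mathrm{Err}_{\rm Mar}\big).
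$$

Rearranging gives

$$
\mathrm{Err}_{\rm Mar}\ge\tfrac14\big(1-(1-\beta/2)^n\big)\gtrsim\min\{1,\ \beta I,\ \beta M\log B\}.\tag{10}
$$

If $I\le M$, then $I\lesssim M\log B$, so (10) already gives $\mathrm{Err}_{\rm Mar}\gtrsim\min\{1,\omega\}$.

If $I>M$, also take $n=I-1$ and $w\equiv1$. The limiting selection probabilities now depend on neither the prefix nor the step, so the bits are i.i.d. under each of $q^\pm$. By (9), one of the two means differs from $1/M$ by at least $\beta/4$. Lemma 1 gives

$$
\mathrm{Err}_{\rm Mar}\gtrsim\min\{1,\beta\sqrt{IM}\}.
$$

Since $\omega\le\beta\sqrt{IM}+\beta\min\{I,M\log B\}$, this and (10) give $\mathrm{Err}_{\rm Mar}\gtrsim\min\{1,\omega\}$. ∎

### A.6 Proof of the Sample Budget (Corollary 1)

By Theorem 2, worst-case error at most $\epsilon$ is equivalent, up to constants, to each term of the rate being at most $\epsilon$. The terms $a$, $\sqrt I\eta$ and $\eta$ give the conditions that involve $1/\epsilon$. For $L\ge2$,

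$$
\sqrt I\,4^{-N/L}\le\omega\le Ie^{-N/L}.
$$

So $\omega\le1$ requires $N\gtrsim L\log I$. Conversely, for $C\ge1$, the condition $N\ge C(LB/\epsilon+L\log I)$ gives $\omega\le e^{-C/\epsilon}\le\epsilon/C$. ∎
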